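# The unified CCA and F matrix with heteroscedastic and serially correlated errors: the Tracy–Widom law at a regular edge and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a $p\times N$ matrix whose columns form a possibly nonstationary linear process, with summable matrix coefficients and independent innovations having bounded moments of all orders. The covariance of its $pN$ entries is bounded below, but need not have any product structure. We study the matrix
$$\Omega=(ZU_2U_2^TZ^T)^{-1}ZU_1U_1^TZ^T$$
of Han, Pan and Yang when all dimensions are comparable and the mean is at most of the order of the noise. If the right spectral edge is regular, the largest eigenvalues of $\Omega$ have Tracy–Widom limits, with a center and a scale determined by the design and the first two moments of $Z$. Regularity is a bound on the solution of a deterministic matrix equation, and it cannot be dropped. We verify it for every design when the errors are centered and their covariance is within a fixed small distance of the identity. We also verify it for classes of Behrens–Fisher layouts and of stationary space–time fields.

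Under the same assumptions, an explicit function of three eigenvalues is asymptotically Tracy–Widom. This gives a largest root test that requires no knowledge of the error covariance, and we determine its detection threshold for rank-one signals. In contrast, the classical test can have size tending to one even in a balanced design.

## 1. Introduction

Many procedures of multivariate analysis compare a hypothesis sum of squares with an error sum of squares. Roy's test does so through the largest eigenvalue of their ratio. When the number of variables is comparable with the sample size, its critical values come from random matrix theory.

For Gaussian data, Johnstone [18] proved that the largest root has a Tracy–Widom limit. Han, Pan and Zhang [16] removed normality for F matrices. Han, Pan and Yang [15] then observed that canonical correlation analysis (CCA), multivariate analysis of variance (MANOVA) and the multivariate linear model all lead to
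$$\Omega=(ZU_2U_2^TZ^T)^{-1}ZU_1U_1^TZ^T, \tag{1.1}$$
where $Z$ holds the errors and $U_1,U_2$ describe the design. They proved the Tracy–Widom law for arbitrary mutually orthogonal isometries $U_1,U_2$. Later work weakened the moment assumptions for CCA [28] and treated regularized roots [22].

In [15] the design is arbitrary, but the observations are independent and share one covariance matrix. These two assumptions matter more than normality. A change of distribution leaves the limit intact, whereas unequal covariances or serial correlation can move the spectral edge by an amount of order one, on a statistic whose fluctuations have order $N^{-2/3}$. Two questions follow. What is the law of the largest root when each observation has its own covariance matrix and the observations are correlated? Can the test be calibrated when these covariances, which may involve far more parameters than there are data, are unknown?

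Some related models are understood. For a single Gram matrix, Tracy–Widom limits are known for a general population [12, 19, 20], separable covariances [27], variance component estimators [14], variance profiles [11] and a full-rank signal in white noise [29]. They are also known for independent observations with a common covariance and dependent coordinates [10]. For correlated symmetric matrices, edge universality is proved in [1, 2]. Those two papers impose a lower bound on the covariance of the whole symmetric matrix, which fails for the linearization of (1.1) because it has deterministic blocks. To our knowledge, the limit for (1.1) with a general nonseparable covariance was not known even for Gaussian data.

This paper answers both questions for short-memory linear processes, provided the edge is regular.

First, Theorem 2.1 gives the joint limit of the largest eigenvalues. The coefficient matrices of the process may depend on time and need not commute. The innovations may be skewed or discrete, and the mean may have full rank.

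Secondly, Theorem 3.1 shows that, for $J=\lfloor N^\beta\rfloor$ with $0<\beta<1/2$,
$$T_N=\Big(\frac{3\pi J}{2}\Big)^{2/3}\,\frac{3\lambda_1-4\lambda_J+\lambda_{8J}}{\lambda_J-\lambda_{8J}} \tag{1.2}$$
has the Tracy–Widom limit. Against signals of bounded rank, the resulting test is asymptotically equivalent to Roy's test calibrated with the true covariance.

Thirdly, for centered errors we show that regularity always holds in mean square, so that it only excludes a sparse set of exceptional directions. This lets us verify it in three settings. One of them also shows that the classical protection given by equal group sizes [8, 17] disappears when there are many groups.

Section 2 states the main result. Sections 3–5 treat the linear model and CCA, MANOVA, and two-sample space–time data. Section 6 outlines the proof, and Sections 7–12 give the details.

## 2. Main result on $\Omega$

All matrices in the model are real. Let $U_1$ and $U_2$ have sizes $N\times n_1$ and $N\times n_2$, and put $U=(U_1,U_2)$ and $n=n_1+n_2$.

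**Condition 1.** There are constants $\tau\in(0,1)$ and $C_k$, independent of $N$, such that the following hold.

1. $p\ge\tau N$, $n_1\ge\tau N$ and $n_2\ge p+\tau N$. The matrix $U$ is deterministic and $\tau I\preceq U^TU\preceq I$.
2. The columns of $Z$ are
$$Z_s=\mathbb EZ_s+\sum_{r\in\mathbb Z}\Psi_{sr}x_r,\qquad 1\le s\le N. \tag{2.1}$$
The $\Psi_{sr}$ are deterministic $p\times q$ matrices with $q\le N/\tau$, $\|\Psi_{sr}\|\le\psi_{s-r}$ and $\sum_j\psi_j\le1/\tau$. The coordinates $x_{ir}$ are independent, with mean zero, variance one and $\mathbb E|x_{ir}|^k\le C_k$ for all $k$.
3. $\operatorname{Cov}(\operatorname{vec}Z)\succeq\tau I$ and $\|(\mathbb EZ)U\|\le\sqrt N/\tau$.

**Remark 1.** The eigenvalues of $\Omega$ are unchanged when $Z$ is multiplied on the left by an invertible matrix, so the conditions need only hold after such a transformation. Independent observations with covariances $\Sigma_s$ correspond to $\Psi_{sr}=\delta_{sr}\Sigma_s^{1/2}$. Uniformly stable and invertible vector ARMA processes with well-conditioned innovations are also included.

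Write $Y=(Y_1,Y_2)=N^{-1/2}ZU$ and $W=Y_2Y_2^T$. Let $\lambda_1\ge\dots\ge\lambda_{n_1}$ be the eigenvalues of $Y_1^TW^{-1}Y_1$. The nonzero ones are those of $\Omega$. Up to sign, the linearization of [15] is
$$H(z)=\begin{pmatrix}zI&-Y_1^T&0\\-Y_1&0&-Y_2\\0&-Y_2^T&-I\end{pmatrix}=z\Pi_1-\Pi_3-\widehat Y. \tag{2.2}$$
Here $\Pi_1,\Pi_2,\Pi_3$ project onto the three blocks, and (2.2) defines the symmetric matrix $\widehat A$ for every $p\times n$ matrix $A$. Put
$$\langle X\rangle=N^{-1}\operatorname{tr}X,\qquad \mathcal S[X]=\mathbb E\big[(\widehat Y-\mathbb E\widehat Y)X(\widehat Y-\mathbb E\widehat Y)\big].$$

**Condition 2 (regular edge).** There are $\mu_N>0$ and real symmetric matrices $M$ and $V\succ0$ such that
$$M^{-1}=\mathbb EH(\mu_N)-\mathcal S[M],\qquad V=\mathcal S[MVM], \tag{2.3}$$
and $M$ has exactly $n_2$ negative eigenvalues. The quantities $\mu_N$, $\mu_N^{-1}$, $\|M\|$ and $\|V\|\|V^{-1}\|$ are bounded in $N$.

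The first equation is the matrix Dyson equation, and the second says that $\mu_N$ is a critical point of it. The bound on $\|M\|$ is the counterpart of the usual edge assumptions in [2, 12, 19]. Define
$$\sigma_N=\frac{\langle\Pi_1MVM\rangle}{\langle(MV)^3\rangle^{1/3}}. \tag{2.4}$$

**Theorem 2.1.** *Under Conditions 1 and 2, $W$ is invertible with probability tending to one, and $\sigma_N$ lies between two positive constants for large $N$. Moreover:*

*(i) For each fixed $k$, the vector $\big(\sigma_NN^{2/3}(\lambda_i-\mu_N)\big)_{i\le k}$ converges in distribution to the $k$ largest points of the Airy$_1$ point process. In particular,*
$$\lim_{N\to\infty}\mathbb P\big(\sigma_NN^{2/3}(\lambda_1-\mu_N)\le x\big)=F_1(x),$$
*where $F_1$ is the type-1 Tracy–Widom distribution function.*

*(ii) For each $c>0$ and each sequence of integers with $N^c\le j\le N^{1/2-c}$,*
$$\lambda_j=\gamma_j+o_P(N^{-2/3}),\qquad \gamma_j=\mu_N-\sigma_N^{-1}\Big(\frac{3\pi j}{2N}\Big)^{2/3}.$$

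Suppose now that $\mathbb EY=0$. We then look for $M=K\oplus R$, where $K$ acts on the first and third blocks and $R$ on the second. Put $\mathcal A(R)=\mathbb EY^TRY$, $\mathcal A^*(K)=\mathbb EYKY^T$ and $I_z=\operatorname{diag}(zI_{n_1},-I_{n_2})$. The Dyson equation at the point $z$ becomes
$$K^{-1}=I_z-\mathcal A(R),\qquad R^{-1}=-\mathcal A^*(K). \tag{2.5}$$

**Proposition 2.2.** *Assume Condition 1 and $\mathbb EY=0$. Then (2.3) has a solution $M=K\oplus R$ with $R\succeq cI$ that meets every requirement of Condition 2 except possibly the bound on $\|M\|$. It satisfies $\langle M^2\rangle\le C_0$, where $c$ and $C_0$ depend only on $\tau$.*

*Condition 2 holds if, for some fixed $\varepsilon>0$, each of $R^{-1}$ and $K^{-1}$ has more than $4C_0\varepsilon^2N$ eigenvalues within distance $\varepsilon$ of its smallest positive eigenvalue.*

**Remark 2.** Condition 2 cannot be omitted. An F matrix with one large but bounded population spike satisfies Condition 1, and its largest eigenvalue fluctuates on the scale $N^{-1/2}$ [26]. We do not claim that Condition 2 is necessary for a Tracy–Widom limit.

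**Remark 3.** Theorem 2.1 holds along every admissible sequence of models, and hence uniformly when the constants are fixed. It therefore applies conditionally to random designs, means and coefficients that are independent of the innovations, if Conditions 1 and 2 hold with fixed constants with probability tending to one.

## 3. Unified matrix in the multivariate linear model and CCA

Suppose that we observe $\mathbf B\mathbf X+Z$, where $\mathbf X$ is a design matrix of full row rank with $N$ columns and $\mathbb EZ=0$. Consider $H_0:\mathbf B\mathbf C=0$. Let $U_1$ be an orthonormal basis of the column space of $\mathbf X^T(\mathbf X\mathbf X^T)^{-1}\mathbf C$, and let $U_2$ be one of the kernel of $\mathbf X$.

Under $H_0$, Roy's statistic is the largest eigenvalue of $\Omega$. Under an alternative, $Y_2$ is unchanged and $Y_1$ is replaced by $Y_1+S$, where $S=N^{-1/2}\mathbf B\mathbf XU_1$. We reject $H_0$ when the statistic (1.2), computed from the observed roots, exceeds $F_1^{-1}(1-\alpha)$.

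**Theorem 3.1.** *Assume Conditions 1 and 2 for $Z$, and let $J=\lfloor N^\beta\rfloor$ with fixed $0<\beta<1/2$.*

*(i) Under $H_0$, $T_N$ converges in distribution to $F_1$.*

*(ii) If $S$ has bounded rank, then $T_N=(1+o_P(1))\,\sigma_NN^{2/3}(\lambda_1-\mu_N)+o_P(1)$, where $\mu_N,\sigma_N$ are the null values.*

*(iii) Suppose that Condition 2 holds with the solution of Proposition 2.2. Let $S=\vartheta ab^T$ with deterministic unit vectors $a,b$ and bounded $\vartheta$. Put $\varrho_N=\vartheta^2(a^TRa)(b^TK_{11}b)$, where $K_{11}$ is the leading $n_1\times n_1$ block of $K$. The power tends to $\alpha$ if $\limsup\varrho_N<1$, and to one if $\liminf\varrho_N>1$.*

Onatski used the $j^{2/3}$ profile of the eigenvalues to choose a threshold in factor models [25], and ratios of edge gaps to obtain a pivotal test [24]. The statistic (1.2) uses the same profile to recover the edge with error $o_P(N^{-2/3})$. Theorem 3.1 is asymptotic, and we make no claim about accuracy in small samples.

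For a fixed neighborhood of white noise, no restriction on the design is needed beyond its dimensions.

**Corollary 1.** *There is $\delta_0>0$, depending only on $\tau$, with the following property. Assume Condition 1, $\mathbb EY=0$, $U^TU=I$ and $\|\operatorname{Cov}(\operatorname{vec}Z)-I\|\le\delta_0$. Then Condition 2 holds.*

*Proof.* For symmetric $X$, both $\mathcal A(X)$ and $\mathcal A^*(X)$ are within $\delta_0\langle|X|\rangle$ of $\langle X\rangle I$. By (2.5) and $\langle M^2\rangle\le C_0$, the eigenvalues of $R^{-1}$ lie in an interval of length $C\delta_0$. So do the $n_1$ positive eigenvalues of $K^{-1}$. Apply Proposition 2.2 with $\varepsilon=C\delta_0$ and $\delta_0$ small. ∎

In CCA, $U_1$ spans the centered rows of the second data set, and $U_2$ spans the remaining centered directions. If the second data set is independent of $Z$, Corollary 1 and Remark 3 apply whatever its distribution, provided the dimensions satisfy Condition 1.

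## 4. Unified matrix in MANOVA with unequal covariances

Consider $g$ groups containing $N$ independent observations in total. The error of observation $s$ in group $k$ is $\Sigma_k^{1/2}x_s$, with $x_s$ as in Condition 1. Let $U_1$ and $U_2$ be orthonormal bases of the between-group and within-group contrasts. Thus $n_1=g-1$ and $n_2=N-g$.

**Corollary 2.** *Assume the dimension bounds of Condition 1. Suppose that each covariance matrix that occurs is shared by at least $\tau N$ groups, and that one of the following holds.*

*(a) $\Sigma_k=c_k\Sigma$, with $\Sigma\succ0$ arbitrary and $\tau\le c_k\le1/\tau$.*

*(b) The $\Sigma_k$ are Toeplitz matrices whose symbols take values in $[\tau,1/\tau]$ and have Lipschitz constant at most $1/\tau$.*

*Then Condition 2 holds, so the test based on $T_N$ has asymptotic size $\alpha$.*

*In case (a), suppose in addition that all groups have the same size and that two of the $c_k$ differ by at least $\tau$. Then Roy's test calibrated for equal covariances has size tending to one.*

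*Proof.* We use a consequence of Szegő's theorem. Consider Toeplitz matrices of size comparable with $N$ whose symbols $h$ are uniformly bounded and uniformly Lipschitz. They have no eigenvalue below $\min h$. For each small fixed $\varepsilon$ and all large $N$,
$$\text{at least } c\varepsilon N \text{ of their eigenvalues lie in } [\min h,\min h+\varepsilon]. \tag{4.1}$$
The statement is uniform because the family of symbols is compact.

In case (a) we may take $\Sigma=I$. In both cases $R^{-1}$ is then a linear combination of the Toeplitz matrices $\Sigma_k$, whose coefficients have absolute sum at most $\langle|K|\rangle\le C$. So (4.1) applies to $R^{-1}$.

Next, $\mathcal A(R)=U^T\mathsf DU$, where the diagonal matrix $\mathsf D$ equals $d_k=\langle\Sigma_kR\rangle$ on group $k$. Since $U_1^T\mathsf DU_2=0$, the positive part of $K^{-1}$ is $\mu_N-U_1^T\mathsf DU_1$. The matrix $U_1^T\mathsf DU_1$ is a compression of $\operatorname{diag}(d_k)$ of codimension one, so its largest eigenvalue has multiplicity at least $\tau N-1$. Proposition 2.2 now gives Condition 2.

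For the last claim let $\nu$ be the common group size, and put
$$\varphi_\mu(d)=\frac{(\nu-1)d}{1+d}-\frac d{\mu-d},\qquad 
\Phi(\mu)=\max_{0\le d<\mu}\varphi_\mu(d)=\frac{\big(\sqrt{(\nu-1)\mu}-1\big)_+^2}{1+\mu}.$$
Equation (2.5) gives $p=-\operatorname{tr}K\mathcal A(R)$. By interlacing,
$$\frac pg=\frac1g\sum_k\varphi_{\mu_N}(d_k)+O(N^{-1}).$$
The function $\varphi_{\mu_N}$ is uniformly strictly concave, and the numbers $d_k=c_k\langle R\rangle$ have variance bounded below. Hence $\Phi(\mu_N)\ge p/g+c$.

The classical center $\mu_N^0$ of [18] satisfies $\Phi(\mu_N^0)=p/g+O(N^{-1})$. As $\Phi$ is nondecreasing and locally Lipschitz, $\mu_N\ge\mu_N^0+c'$. Theorem 2.1 finishes the proof. ∎

## 5. Unified matrix for two samples of space–time data

Let $Z$ consist of two independent samples, each with a constant mean vector. Let $U_i$ be an orthonormal basis of the vectors that are supported on sample $i$ and sum to zero. Then $\Omega$ is the centered F matrix, up to a scalar factor.

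**Corollary 3.** *Assume Condition 1. Suppose that within sample $i$,*
$$\operatorname{Cov}(Z_{ks},Z_{lr})=c_i(k-l,s-r),\qquad \sum_{k,s}(1+|k|+|s|)\,|c_i(k,s)|\le1/\tau .$$
*Then Condition 2 holds, and hence so do the conclusions of Theorem 2.1.*

The functions $c_1$ and $c_2$ may differ, and neither needs to factor into a spatial and a temporal part.

*Proof.* The matrix $R^{-1}=-\mathcal A^*(K)$ is Toeplitz, with $k$th coefficient bounded by $\langle|K|\rangle\sum_{i,s}|c_i(k,s)|$. Its symbol is therefore uniformly bounded and Lipschitz. The matrix $\mathcal A(R)$ is block diagonal. By the same estimate, its first block is a compression of codimension one of a Toeplitz matrix with such a symbol. Apply (4.1), interlacing and Proposition 2.2. ∎

## 6. Appendix

### 6.1 Outline of the proof of Theorem 2.1

The proof in [15] compares $Z$ with a Gaussian matrix, for which $\Omega$ is exactly solvable. Here the Gaussian case is itself unknown. We compare $Z$ instead with a model that has the same first three moments and contains an independent white Gaussian component of fixed size in the numerator.

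We condition on everything except that component. Removing it makes the critical solution of (2.3) strictly stable. As a result, the dependent part of the model needs to be understood only on the global scale (Sections 7 and 8). The conditional model is governed by one scalar equation with a nondegenerate critical point. We prove its local law in Section 9, and identify its edge limit through loop equations in Section 10.

Section 11 returns to the original innovations. Since three moments match, the third-order expansion that occupies much of [15] is not needed.

Comparison with a Gaussian divisible model follows [13], and the interpolation with induction on scales follows [19]. The factorization in Section 7 is of the kind used by Lehner [21]. The cancellation in Section 10 plays the role of the optical theorem of [20].

### 6.2 Notation and quoted results

We drop the subscript from $\mu_N$ and $\sigma_N$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ are the operator, Frobenius and Euclidean norms. We write $z=E+i\eta$ and $X_{uv}=u^TXv$. The letters $u,v$ denote deterministic vectors of bounded norm, and $B,B'$ denote deterministic matrices of bounded norm.

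An event has *high probability* if its complement has probability $O(N^{-k})$ for every $k$. We write $X\prec y$ or $X=O_\prec(y)$ if $|X|\le N^\varepsilon y$ with high probability for every $\varepsilon>0$. By a union bound on a fine grid, our estimates hold simultaneously in any fixed number of scalar parameters. Random values may then be substituted for those parameters.

In (F1) and (F2), the matrices are symmetric of size $O(N)$, and the covariance matrix of their entries has norm $O(N^{-1})$.

**(F1)** [9, Theorem 2.6]. Let $X$ be a deterministic matrix plus a sum of independent centered matrices of norm $O(N^{-1/4})$. Let $X^G$ be Gaussian with the same mean and covariance. With high probability, their spectra are within Hausdorff distance $N^{-c}$.

**(F2)** [3, Theorems 2.8 and 2.10]. Write $X^G=B_0+\sum_k\mathsf g_kB_k$, with independent standard normal $\mathsf g_k$. Let $X^{\rm free}=B_0\otimes1+\sum_kB_k\otimes(\ell_k+\ell_k^*)$, where the $\ell_k$ are creation operators on the full Fock space. With high probability the spectrum of $X^G$ lies within $N^{-c}$ of that of $X^{\rm free}$. If $\mathbb E_{\rm vac}$ is the matrix-valued vacuum expectation, then
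$$\|\mathbb E(X^G+i\eta)^{-1}-\mathbb E_{\rm vac}(X^{\rm free}+i\eta)^{-1}\|\le CN^{-1}\eta^{-5}.$$

**(F3)** Meyer's inequality [23, Section 1.5]. For a standard Gaussian vector $\mathsf g$, a smooth vector field $F$ and $r>1$,
$$\|\mathsf g\cdot F-\operatorname{div}F\|_{L^r}\le C_r\big\|\,|F|+\|\nabla F\|_F\big\|_{L^r},$$
with a constant independent of the dimension.

**(F4)** [7, Theorem 1.12, with $\beta=1$]. Let $\mathsf s(y)=c_N+\sum_k(\mathsf x_k-y)^{-1}$, where $c_N$ is real and deterministic and the $\mathsf x_k$ are $O(N)$ random real points. Suppose that, for every $l\ge0$,
$$\mathbb E\Big[\big(\mathsf s(y)^2+\mathsf s'(y)-y\big)\prod_{j=1}^l\mathsf s(y_j)\Big]+2\sum_{j=1}^l\mathbb E\Big[\partial_{y_j}\frac{\mathsf s(y)-\mathsf s(y_j)}{y-y_j}\prod_{i\ne j}\mathsf s(y_i)\Big] \tag{6.1}$$
tends to zero locally uniformly for nonreal $y,y_1,\dots,y_l$. Then $\sum_k\delta_{\mathsf x_k}$ converges in distribution, in the vague topology, to the Airy$_1$ point process.

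### 6.3 Elementary bounds

Put $G(z)=H(z)^{-1}$ and $g_a(z)=\langle\Pi_aG(z)\rangle$. On the event
$$W\succeq cI,\qquad\|Y\|\le C, \tag{6.2}$$
the Schur complement formula gives
$$G(z)=G_\infty+\Xi\,(z-Y_1^TW^{-1}Y_1)^{-1}\Xi^T,\qquad g_1(z)=\frac1N\sum_k\frac1{z-\lambda_k},$$
where $G_\infty$ and $\Xi$ are real, bounded and independent of $z$. For real $u,v$ and $0<\eta\le\eta'\le1$, it follows that $\|G\|\le C/\eta$ and
$$|Gv|^2\le C\Big(1+\frac{|\operatorname{Im}G_{vv}|}\eta\Big),\qquad \|G\|_F^2\le CN\Big(1+\frac{|\operatorname{Im}g_1|}\eta\Big), \tag{6.3}$$
$$|G_{uv}(E+i\eta)-G_{uv}(E+i\eta')|\le\frac{\eta'}\eta\big|\operatorname{Im}G_{uu}(E+i\eta')\operatorname{Im}G_{vv}(E+i\eta')\big|^{1/2}. \tag{6.4}$$
Summing (6.4) over a basis gives the corresponding bound for $g_a$.

Index the innovations by $e=(i,r)$. Then $Y-\mathbb EY=N^{-1/2}\sum_ex_eA_e$, where
$$A_e=\sum_j\psi_ja_{ej}b_{ej}^T,\qquad a_{ej}=\psi_j^{-1}\Psi_{r+j,r}\mathbf e_i,\qquad b_{ej}=U^T\mathbf e_{r+j}.$$
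The sum is over $j$ with $1\le r+j\le N$ and $\psi_j>0$. For other $j$ we set both vectors to zero. These vectors have norm at most one, and we embed them in the corresponding blocks of (2.2).

Let $\alpha_e$ be the sum of the $\psi_j$ over the same range. Then $\alpha_e\le C$ and $\sum_e\alpha_e\le CN^2$. For fixed $j,j'$ and any $p\times n$ matrix $X$,
$$\sum_e\big(a_{ej}a_{ej}^T+b_{ej}b_{ej}^T\big)\preceq CNI,\qquad\sum_e|a_{ej}^TXb_{ej'}|^2\le\|X\|_F^2. \tag{6.5}$$
Both follow by summing first over $i$ and then over $r$. Condition 1 also gives
$$\tau^2\|X\|_F^2\le\sum_e|\operatorname{tr}A_e^TX|^2\le C\|X\|_F^2. \tag{6.6}$$
The expansions below are dominated by $\sum_e\alpha_e$. Infinitely many innovations are therefore handled by passing to the limit at fixed $N$.

Write $\partial_e=\partial/\partial x_e$ and
$$\chi_e(v)^2=\sum_j\psi_j\big(|a_{ej}^TGv|^2+|b_{ej}^TGv|^2\big).$$

**Lemma 1.** *Suppose that the entries of $G$ between the vectors $u,v,a_{ej},b_{ej}$ are bounded by $\Lambda\ge1$. Change $x_e$ by $x$, where $|x|\le c\sqrt N/\Lambda$. These entries then change by $O(|x|N^{-1/2}\Lambda^2)$, and at the new point*
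$$|\partial_e^kG_{uv}|\le C_kN^{-k/2}\Lambda^{k-1}\chi_e(u)\chi_e(v),\qquad k\ge1,$$
*with $\chi_e$ evaluated at the old point. Moreover $\sum_e\chi_e(u)\chi_e(v)\le CN|Gu||Gv|$.*

*Proof.* The new resolvent is $\widetilde G=G+xN^{-1/2}\widetilde G\widehat A_eG$. This gives the first assertion and shows that $\chi_e$ increases by at most a constant factor. Apply Cauchy–Schwarz to the two outer factors of $\partial_e^kG=k!N^{-k/2}G(\widehat A_eG)^k$. The last assertion follows from (6.5). ∎

The lemma is unchanged if a deterministic symmetric matrix is added to $H$.

## 7. A global law

A strictly stable real solution of a Dyson equation controls both the inverse and the inertia of the random matrix.

**Lemma 2.** *Let $\mathcal H=B_0-\widehat X$, where $B_0$ is real, symmetric, deterministic and bounded, and $X=N^{-1/2}(\sum_e\xi_eA_e+X')$. Here the $\xi_e$ are independent, centered and uniformly bounded, and $X'$ is an independent centered Gaussian matrix with covariance of bounded norm. Put $\mathcal S_X[\,\cdot\,]=\mathbb E\widehat X(\cdot)\widehat X$.*

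*Let $M$ be real symmetric, and put $\mathcal F=\mathcal S_X[M(\cdot)M]$. Suppose that, for some $k\le C$,*
$$\|M\|+\|M^{-1}\|\le C,\qquad\|M^{-1}-B_0+\mathcal S_X[M]\|\le C/N,\qquad\|\mathcal F^k(I)\|\le\tfrac12 .$$
*Then, with high probability, $\|X\|+\|\mathcal H^{-1}\|\le C'$ and $\mathcal H$ has the same inertia as $M$. Furthermore,*
$$\langle B(\mathcal H^{-1}-M)\rangle\prec N^{-1},\qquad(\mathcal H^{-1}-M)_{uv}\prec N^{-1/2}. \tag{7.1}$$

*Proof.* We may assume $B_0=M^{-1}+\mathcal S_X[M]$, since a perturbation of norm $O(N^{-1})$ does not affect the conclusions.

*Invertibility.* Write the free version of $\widehat X$ as $\ell+\ell^*$, where $\ell=\sum_kB_k\otimes\ell_k$. Then $\ell^*B\ell=\mathcal S_X[B]$. For $0\le s\le1$,
$$M^{-1}+s^2\mathcal S_X[M]-s(\ell+\ell^*)=(1-sM\ell)^*M^{-1}(1-sM\ell). \tag{7.2}$$
The norms $\|(M\ell)^j\|^2=\|\mathcal F^j(I)\|$ decay geometrically. Hence (7.2) has a uniformly bounded inverse. Since $\ell^*$ annihilates the vacuum, this inverse has vacuum expectation $M$.

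Apply (F1) conditionally on $X'$, and then (F2). We get $\|X\|\le C'$ and a bounded inverse for $M^{-1}+s^2\mathcal S_X[M]-s\widehat X$, first on a grid of $s$ and then on all of $[0,1]$. This path joins $M^{-1}$ to $\mathcal H$, so the inertias agree.

*Concentration.* Let $\mathcal G=(\mathcal H+i\eta)^{-1}$ with $N^{-1/10}\le\eta\le1$, and put $\phi=\langle B\mathcal G\rangle$. By (6.6) and the bound $2\alpha_e$ on the trace norm of $\widehat A_e$,
$$\sum_e|\partial_e\phi|^2\le CN^{-2}\eta^{-4},\qquad|\partial_e^j\phi|\le C_j\alpha_e^jN^{-1-j/2}\eta^{-j-1}. \tag{7.3}$$
By Taylor's formula, the squared changes caused by resampling the $\xi_e$ one at a time sum to at most $CN^{-2}\eta^{-C}$. The moment form of the Efron–Stein inequality [6] and Gaussian concentration for $X'$ give $\phi-\mathbb E\phi\prec N^{-1}\eta^{-C}$. The same argument with Lemma 1 gives $\mathcal G_{uv}-\mathbb E\mathcal G_{uv}\prec N^{-1/2}\eta^{-C}$.

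*Expectation.* Interpolate by $\sqrt\theta\,\xi_e+\sqrt{1-\theta}\,\xi_e^G$, where $\xi_e^G$ is Gaussian with the variance of $\xi_e$. The cumulant expansion bounds $|\partial_\theta\mathbb E\phi|$ by
$$C\sum_e\mathbb E|\partial_e^3\phi|+C\sum_e\sup|\partial_e^4\phi|.$$
The second sum is $O(N^{-1}\eta^{-C})$ by (7.3).

In the first sum, expand the three factors $\widehat A_e$. Each term is $N^{-5/2}$ times a product of three matrix entries, which together involve three vectors $a_{ej}$ and three vectors $b_{ej'}$. At least one entry pairs an $a$ with a $b$. For fixed lags only $O(N^2)$ indices $e$ contribute. Cauchy–Schwarz and (6.5) bound the sum by $CN^{-5/2}\cdot N\cdot N^{1/2}\eta^{-C}=CN^{-1}\eta^{-C}$.

For $\mathcal G_{uv}$, the third-order remainder is $O(N^{-1/2}\eta^{-C})$ by Lemma 1.

*Removal of $\eta$.* Together with (F2), these estimates compare $\mathcal G$ with its free counterpart, with the errors in (7.1) multiplied by $\eta^{-C}$. With high probability, the difference $h(\eta)$ is bounded and analytic on a fixed disc around zero. Therefore
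$$h(0)=\sum_{j=1}^l(-1)^{j-1}\binom ljh(j\eta)+O_l(\eta^l). \tag{7.4}$$
Taking $\eta=N^{-\varepsilon}$ and $l>2/\varepsilon$, with $\varepsilon$ arbitrarily small, proves (7.1). ∎

## 8. Reduction to a scalar equation

### 8.1 The comparison model

Choose bounded centered two-point variables $\xi_e$ with variance $1/2$ and third moment $\mathbb Ex_e^3$. Put $x_e'=\xi_e+\mathsf g_e/\sqrt2$, with independent standard normal $\mathsf g_e$. Then $x_e'$ and $x_e$ have the same first three moments.

Let $t=\tau^2/4$. By (6.6), the covariance of $\sum_e\mathsf g_eA_e/\sqrt2$ is at least $2tI$. The model with innovations $x_e'$ can therefore be realized as
$$Y=Y^0+\sqrt t\,\Gamma. \tag{8.1}$$
The first $n_1$ columns of $\Gamma$ have independent $N(0,1/N)$ entries, and the others vanish. The matrix $Y^0$ is independent of $\Gamma$. Its centered part has the form in Lemma 2, with covariance at least $tI/N$. Until the end of Section 10, $Y$ denotes (8.1).

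Write $\mathcal O(X)=\Pi_1X\Pi_2+\Pi_2X\Pi_1$. Then $\mathcal S=\mathcal S^0+t\mathcal S^\Gamma$, where $\mathcal S^0$ belongs to $Y^0$ and
$$\mathcal S^\Gamma[X]=\langle\Pi_2X\rangle\Pi_1+\langle\Pi_1X\rangle\Pi_2+N^{-1}\mathcal O(X^T). \tag{8.2}$$

Normalize $V$ by $\langle\Pi_1MVM\rangle=1$. Since (2.3) bounds $\|M^{-1}\|$, we have $cI\preceq V\preceq CI$. Define
$$m_a=\langle\Pi_aM\rangle,\qquad D=t\langle\Pi_2MVM\rangle\Pi_1+t\Pi_2,\qquad w^0=(\mu-tm_2,-tm_1),$$
$$L(w)=w_1\Pi_1+w_2\Pi_2-\Pi_3-\widehat{Y^0},\qquad Q_0=L(w^0)^{-1}.$$

**Lemma 3.** *With high probability, $\|Y^0\|+\|Q_0\|\le C$, the matrix $Q_0$ has $n_2$ negative eigenvalues, its compression to the first two blocks is at least $cI$, and $W\succeq cI$. Moreover $(Q_0-M)_{uv}\prec N^{-1/2}$, and for $a=1,2$,*
$$|\langle\Pi_aQ_0\rangle-m_a|+|\langle\Pi_a(Q_0DQ_0-MVM)\rangle|+|\langle(Q_0D)^3\rangle-\langle(MV)^3\rangle|\prec N^{-1}. \tag{8.3}$$

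*Proof.* Put $\mathcal F=\mathcal S^0[M(\cdot)M]$. By (2.3) and (8.2),
$$M^{-1}=\mathbb EL(w^0)-\mathcal S^0[M]+O(N^{-1}),\qquad\mathcal F(V)=V-D+O(N^{-1}). \tag{8.4}$$

We first show that the middle block satisfies $\langle M_{22}^2\rangle\ge c$. The compression of $M^{-1}$ to the first and third blocks is $I_\mu+O(\langle M_{22}^2\rangle^{1/2})$. If $\langle M_{22}^2\rangle$ were small, this compression would have a bounded inverse. The Schur complement formula would then bound $\|M_{22}^{-1}\|$, a contradiction.

The lower bound on the covariance of $Y^0$ now gives $\mathcal F(D)\succeq c(\Pi_1+\Pi_3)-O(N^{-1})$. Hence
$$\mathcal F^2(V)=V-D-\mathcal F(D)+O(N^{-1})\preceq(1-c)V,$$
and Lemma 2 applies to $L(w^0)$.

The third block of $L(w^0)$ is $-I_{n_2}$, and $L(w^0)$ has only $n_2$ negative eigenvalues. The Schur complement of that block is therefore positive definite, and it is bounded with bounded inverse. Its inverse is the compression of $Q_0$ in the statement. In particular $m_1>0$. Its second diagonal block is $W-tm_1I$, so $W\succeq cI$.

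It remains to estimate the last two terms of (8.3). The implicit function theorem solves
$$M(s)^{-1}=M^{-1}+sD-\mathcal S^0[M(s)-M],\qquad M(0)=M,$$
on a fixed disc. For small real $s$, Lemma 2 compares $(L(w^0)+sD)^{-1}$ with $M(s)$. Both are bounded and analytic in $s$. Finite differences of mesh $N^{-\varepsilon}$, as in (7.4), extend the averaged estimate to their first two derivatives at zero.

Let $V_0=(M(s)^{-1})'|_{s=0}$. Then $V_0=D+\mathcal F(V_0)$, so $V_0=V+O(N^{-1})$ by (8.4). At $s=0$,
$$M'=-MV_0M,\qquad M''=2MV_0MV_0M+M\mathcal S^0[M'']M.$$
Pair the last identity with $V_0$ and use that $\mathcal S^0$ is self-adjoint for the trace. This gives $\langle DM''\rangle=2\langle(MV_0)^3\rangle$, and (8.3) follows. ∎

Since $D$ is supported on the first two blocks and is bounded below there, $\langle(Q_0D)^3\rangle\asymp1$. Thus $\sigma^{-3}=\langle(MV)^3\rangle\asymp1$.

### 8.2 The conditional edge

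Until the end of Section 10 we condition on $Y^0$. We assume that the high probability statements of Lemma 3 hold and that the errors in (8.3) are at most $N^{-3/4}$. All estimates are uniform in such $Y^0$.

The functions $f_a(w)=\langle\Pi_aL(w)^{-1}\rangle$ are bounded and analytic on a fixed ball around $w^0$. Put
$$f_{ab}=-\partial_bf_a=\langle\Pi_aL^{-1}\Pi_bL^{-1}\rangle .$$
Because $f_{11}(w^0)\ge c$, the equation $f_1(\omega,-tm)=m$ defines an analytic function $\omega(m)$ on a fixed disc around $m_1$. Set
$$\zeta(m)=\omega(m)+tf_2(\omega(m),-tm),$$
$$Q_m=L(\omega(m),-tm)^{-1},\qquad D_m=-\omega'(m)\Pi_1+t\Pi_2,\qquad P_m=\partial_mQ_m=Q_mD_mQ_m.$$
Differentiation gives
$$\langle\Pi_1P_m\rangle=1,\qquad\zeta'=\omega'+t\langle\Pi_2P_m\rangle,\qquad\zeta''=2\langle(Q_mD_m)^3\rangle. \tag{8.5}$$
For the last identity, note that $\langle D_m\partial_mP_m\rangle$ equals both $\zeta''-\omega''$ and $2\langle(Q_mD_m)^3\rangle-\omega''$.

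By (8.3), up to errors $O(N^{-3/4})$ we have $D_{m_1}=D$, $\zeta(m_1)=\mu$, $\zeta'(m_1)=0$ and $\zeta''(m_1)=2\sigma^{-3}$. So $\zeta$ has a real critical point $m_*$ near $m_1$. Define $\mu_*=\zeta(m_*)$ and $\sigma_*^{-3}=\zeta''(m_*)/2$. Then
$$|m_*-m_1|+|\mu_*-\mu|+|\sigma_*-\sigma|\le CN^{-3/4}. \tag{8.6}$$

Let $m(z)$ be the branch of $\zeta^{-1}$ with
$$m(z)=m_*-\sigma_*^{3/2}\sqrt{z-\mu_*}+O(|z-\mu_*|). \tag{8.7}$$
It is a power series in $\sqrt{z-\mu_*}$ with real coefficients and a fixed radius of convergence. Put $w(z)=(\omega(m(z)),-tm(z))$.

Fix a small $\delta>0$, and let $z_0=\mu_*+\delta$ and $m=m(z_0)$. We apply Lemma 2 to $H(z_0)$, with $\sqrt t\,\Gamma$ as the noise and $Q_m$ as the deterministic solution. The approximate Dyson equation follows from the definition of $\zeta$.

For stability, let $\mathcal F=t\mathcal S^\Gamma[Q_m(\cdot)Q_m]$. Up to errors $O(N^{-1})$,
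$$\mathcal F(D_m)=D_m+\zeta'(m)\Pi_1,\qquad\mathcal F(\Pi_1)\succeq c\Pi_2,\qquad\mathcal F(I)\preceq CD_m .$$
Since $\zeta'(m)\le-c_\delta$, a fixed power of $\mathcal F$ has norm at most $1/2$. Thus $H(z_0)$ has only $n_2$ negative eigenvalues, and with high probability
$$\lambda_1<z_0,\qquad\|G(z_0)\|\le C,\qquad g_a(z_0)=f_a(w(z_0))+O_\prec(N^{-1}). \tag{8.8}$$

## 9. Local law

Define
$$\widetilde w=(z-tg_2,-tg_1),\qquad\mathcal E=L(\widetilde w)G-I=\sqrt t\,\widehat\Gamma G-t(g_2\Pi_1+g_1\Pi_2)G. \tag{9.1}$$
Let $\mathbf D=\{z:|E-\mu_*|\le\delta,\ 0<\eta\le\delta\}$ and $\mathcal N(E)=\#\{k:\lambda_k>E\}$.

### 9.1 Local law in average

**Lemma 4.** *On $\mathbf D$,*
$$|g_1(z)-m(z)|+|\widetilde w-w(z)|\prec(N\eta)^{-1}. \tag{9.2}$$
*Moreover $(\lambda_1-\mu_*)_+\prec N^{-2/3}$, and for $0\le\kappa\le\delta/2$,*
$$\mathcal N(\mu_*-\kappa)=\frac{2N}{3\pi}(\sigma_*\kappa)^{3/2}(1+O(\kappa))+O_\prec(1). \tag{9.3}$$

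*Proof.* Write $\sqrt t\langle B\widehat\Gamma G\rangle=\mathsf g\cdot F$ in the standard Gaussian coordinates of $\Gamma$. Then
$$\operatorname{div}F=t\langle B\mathcal S^\Gamma[G]G\rangle,\qquad|F|\le CN^{-3/2}\|G\|_F,\qquad\|\nabla F\|_F\le CN^{-2}\|G\|_F^2.$$
The last term of (8.2) contributes at most $CN^{-2}\|G\|_F^2$. By (F3) and (6.3), for deterministic $\phi$,
$$\operatorname{Im}g_1\prec\phi\quad\Longrightarrow\quad\langle B\mathcal E\rangle\prec\Delta:=\frac{\phi+\eta}{N\eta}. \tag{9.4}$$

As long as $\widetilde w$ lies in a small fixed ball around $w^0$, (9.1) gives
$$g_a=f_a(\widetilde w)+\epsilon_a,\qquad\epsilon_a=\langle\Pi_aL(\widetilde w)^{-1}\mathcal E\rangle\prec\Delta. \tag{9.5}$$
Hence $\widetilde w_1=\omega(g_1)+O_\prec(\Delta)$ and $\zeta(g_1)=z+O_\prec(\Delta)$.

The two local solutions of $\zeta(m)=z$ are separated by a distance of order $|z-\mu_*|^{1/2}$. Along any path on which $\Delta\le N^{-c}|z-\mu_*|$, continuity prevents $g_1$ from moving from one to the other. It also keeps $\widetilde w$ in the ball. If $g_1$ starts on the branch (8.7), then along the path
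$$|g_1-m(z)|+|\widetilde w-w(z)|\prec\Delta|z-\mu_*|^{-1/2}. \tag{9.6}$$

For $\eta\ge N^{-1/10}$ take $\phi=1/\eta$, and start at $z_0+iN^{-1/10}$ using (8.8). Then (9.6) gives $|\operatorname{Im}g_1|\le C|z-\mu_*|^{1/2}$.

Now decrease $\eta$ by factors $N^\varepsilon$ within the region $N\eta|z-\mu_*|^{1/2}\ge N^{3\varepsilon}$. By (6.4), the bound at the preceding scale permits $\phi=N^{2\varepsilon}|z-\mu_*|^{1/2}$. Then (9.6) restores $|\operatorname{Im}g_1|\le C|z-\mu_*|^{1/2}$ at the new scale. Substituting this in (9.4) and (9.6) proves (9.2) in the region. Below it, (6.4) gives (9.2) with an additional factor $N^{C\varepsilon}$, and $\varepsilon$ is arbitrary.

Next take $\eta=N^{-2/3+\varepsilon}$ and $E=\mu_*+\kappa$ with $N^{-2/3+5\varepsilon}\le\kappa\le\delta$. Then
$$|\operatorname{Im}m|\le C\eta\kappa^{-1/2}\le CN^{-\varepsilon/2}(N\eta)^{-1}.$$
We may use $\phi=(N\eta)^{-1}$ in (9.4), and (9.6) yields $|\operatorname{Im}g_1|=o((N\eta)^{-1})$. An eigenvalue at $E$ would force $|\operatorname{Im}g_1|\ge(N\eta)^{-1}$. With (8.8), this proves the bound on $\lambda_1$.

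Finally, (9.3) follows from (9.2) and this bound by the usual Helffer–Sjöstrand argument [4], using test functions supported in $(\mu_*-\delta,\mu_*+\delta)$. By (8.7), the density is
$$\pi^{-1}|\operatorname{Im}m(\mu_*-\kappa+i0)|=\pi^{-1}\sigma_*^{3/2}\sqrt\kappa\,(1+O(\kappa)).\qquad∎$$

### 9.2 Isotropic law

**Lemma 5.** *For $z\in\mathbf D$ with $\eta\ge N^{-2/3}$, we have $(G-L(\widetilde w)^{-1})_{uv}\prec(N\eta)^{-1/2}$.*

*Proof.* Suppose that $G_{u'v'}\prec\Lambda$ for all deterministic bounded $u',v'$, with $\Lambda\ge1$. Write $\sqrt t\,u^T\widehat\Gamma Gv=\mathsf g\cdot F$. By (8.2) and (6.3),
$$\mathcal E_{uv}=\mathsf g\cdot F-\operatorname{div}F+O_\prec(\Lambda/(N\eta)).$$

The derivative of $G$ along $F$ is $t/N$ times the sum of the matrices $(G\Pi_au)(G\Pi_bGv)^T$ and their transposes, over $\{a,b\}=\{1,2\}$. By (6.3),
$$\partial_FG_{u'v}\prec\frac{\Lambda^2}{N\eta},\qquad\partial_Fg_a\prec\frac\Lambda{(N\eta)^2}.$$
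The same bounds hold for the derivatives of the complex conjugates. Using $\mathcal E=L(\widetilde w)G-I$, we find that $\partial_F\mathcal E_{uv}$ and $\partial_F\overline{\mathcal E_{uv}}$ are $O_\prec(\Lambda^3/(N\eta))$.

Gaussian integration by parts now gives
$$\mathbb E|\mathcal E_{uv}|^{2r}\le N^\varepsilon\Big(\frac\Lambda{N\eta}\mathbb E|\mathcal E_{uv}|^{2r-1}+\frac{\Lambda^3}{N\eta}\mathbb E|\mathcal E_{uv}|^{2r-2}\Big)+N^{-2r}.$$
Hence $\mathcal E_{uv}\prec\Lambda^{3/2}(N\eta)^{-1/2}$. By Lemma 4, the same bound holds for the entries of $G-L(\widetilde w)^{-1}=L(\widetilde w)^{-1}\mathcal E$.

This improves $\Lambda=N^\varepsilon$ to $\Lambda=1$. Induction on scales using (6.4), starting from $\eta=\delta$, completes the proof. ∎

Combining Lemmas 3–5 and averaging over $Y^0$, we obtain for the comparison model
$$(G(z)-M)_{uv}\prec|z-\mu|^{1/2}+N^{-1/16},\qquad|E-\mu|\le\delta/2,\quad N^{-2/3}\le\eta\le\delta. \tag{9.7}$$

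## 10. Fluctuation at the right edge

Fix a small $\varepsilon>0$. In this section all spectral parameters satisfy $|z-\mu_*|\le N^{-2/3+\varepsilon}$ and $|\operatorname{Im}z|\ge N^{-2/3-\varepsilon}$. Write $O_*(y)$ for $O_\prec(N^{C\varepsilon}y)$. Section 9 gives
$$|g_1-m_*|+|\widetilde w-w(\mu_*)|=O_*(N^{-1/3}),\qquad\langle B\mathcal E\rangle=O_*(N^{-2/3}),\qquad\|G\|_F=O_*(N^{2/3}). \tag{10.1}$$

Let $Q,D_*,P$ be the values of $Q_m,D_m,P_m$ at $m_*$, and put $d=-\omega'(m_*)$. The $f_{ab}$ are evaluated at $w(\mu_*)$. By (8.5),
$$\langle\Pi_1P\rangle=df_{11}+tf_{12}=1,\qquad t\langle\Pi_2P\rangle=d,\qquad\langle(QD_*)^3\rangle=\sigma_*^{-3}. \tag{10.2}$$

### 10.1 Two expansions

In (9.5) we may replace $L(\widetilde w)^{-1}$ by $Q$ in $\epsilon_a$, at a cost $O_*(N^{-1})$. The first equation of (9.5) gives $\widetilde w_1=\omega(g_1)+\epsilon_1/f_{11}+O_*(N^{-1})$. Substituting in $z=\widetilde w_1+tg_2$ gives $z=\zeta(g_1)+d\epsilon_1+t\epsilon_2+O_*(N^{-1})$. Therefore
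$$z-\mu_*-\sigma_*^{-3}(g_1-m_*)^2=\langle D_*Q\mathcal E\rangle+O_*(N^{-1}). \tag{10.3}$$

For a second parameter $z'$, write $G'=G(z')$ and
$$h(z,z')=\langle\Pi_1G\Pi_1G'\rangle=-\frac{g_1(z)-g_1(z')}{z-z'}.$$

**Lemma 6.** $\langle BGB'G'\rangle=\langle BP\rangle\langle B'P\rangle\,h(z,z')+O_*(1)$.

*Proof.* Put $h_a=\langle\Pi_aGB'G'\rangle$, which is $O_*(N^{1/3})$. Apply (F3) to $\sqrt t\langle B\widehat\Gamma GB'G'\rangle=\mathsf g\cdot F$. Here
$$\operatorname{div}F=t\langle B\mathcal S^\Gamma[G]GB'G'\rangle+t\langle B\mathcal S^\Gamma[GB'G']G'\rangle.$$
The quantities $|F|$ and $\|\nabla F\|_F$, and the contributions of the last term of (8.2), are bounded by $C+CN^{-2}(\|G\|_F+\|G'\|_F)^3=O_*(1)$. Thus
$$\langle B\mathcal EB'G'\rangle=t\langle B(h_2\Pi_1+h_1\Pi_2)G'\rangle+O_*(1).$$

Use this with $G=L(\widetilde w)^{-1}(I+\mathcal E)$. By (10.1), replacing $L(\widetilde w)^{-1}$ and $G'$ by $Q$ in the coefficients of $h_1,h_2$ changes those coefficients by $O_*(N^{-1/3})$. We obtain
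$$\langle BGB'G'\rangle=t\langle BQ(h_2\Pi_1+h_1\Pi_2)Q\rangle+O_*(1).$$

For $B=\Pi_1$, this and (10.2) give $th_2=dh_1+O_*(1)$. Hence $\langle BGB'G'\rangle=\langle BP\rangle h_1+O_*(1)$. Apply the same relation to $h_1=\langle B'G'\Pi_1G\rangle$. ∎

Lemma 6 and (10.2) imply
$$t\langle D_*Q\,\mathcal O(G')G\rangle=\langle D_*QD_*P\rangle h(z,z')+O_*(1)=\sigma_*^{-3}h(z,z')+O_*(1). \tag{10.4}$$
The constant is the same as in (10.3). This is why the covariance structure disappears after rescaling.

### 10.2 The limit

Let $F$ be a polynomial in finitely many values $g_1(z_j)$, with partial derivatives $F_j$. Gaussian integration by parts and $G\Pi_1G=-\partial_zG$ give
$$\mathbb E[\langle B\mathcal E\rangle F]=\frac tN\mathbb E[\langle B\mathcal O(G)G\rangle F]-\frac{2t}{N^2}\sum_j\mathbb E\big[F_j\,\partial_{z_j}\langle B\mathcal O(G(z_j))G\rangle\big]. \tag{10.5}$$

Put $\mathsf x_k=\sigma_*N^{2/3}(\lambda_k-\mu_*)$, $z=\mu_*+y/(\sigma_*N^{2/3})$ and
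$$\mathsf s(y)=-\frac{N^{1/3}}{\sigma_*}(g_1(z)-m_*)=\frac{N^{1/3}m_*}{\sigma_*}+\sum_k\frac1{\mathsf x_k-y}.$$
Take $B=D_*Q$ and $F=\prod_{j\le l}\mathsf s(y_j)$ in (10.5). Insert (10.3), (10.4) and the $z'$-derivative of (10.4), whose error is $O_*(N^{2/3})$ by Cauchy's formula. After multiplication by $\sigma_*N^{2/3}$, the result says that (6.1) is $O(N^{-1/3+C_l\varepsilon})$. By (F4), the points $\mathsf x_k$ converge vaguely to the Airy$_1$ process.

We must also exclude points escaping to the right. By Lemma 4 it suffices to consider $y=x+i$ with $1\le x\le N^{\varepsilon/2}$. Put $\mathcal P=\mathsf s(y)^2-y$. Factoring $\mathsf s^2-x$ shows that
$$\operatorname{Im}\mathsf s\cdot\max(\sqrt x,|\mathsf s|)\le|\mathcal P|+1. \tag{10.6}$$

For $y_j\in\{y,\bar y\}$, both $\mathsf s'(y)$ and the differentiated quotient in (6.1) are bounded in modulus by $\operatorname{Im}\mathsf s(y)$. Use the loop equations with the test polynomial $\mathcal P\bar{\mathcal P}^2$. With (10.6) this gives
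$$\mathbb E|\mathcal P|^4\le Cx^{-1/2}\mathbb E\big[(1+|\mathcal P|)|\mathcal P|^3\big]+C\,\mathbb E\big[(1+|\mathcal P|)|\mathcal P|^2\big]+1.$$
For $x$ above a fixed constant, $\mathbb E|\mathcal P|^4\le C$, and so $\mathbb E(\operatorname{Im}\mathsf s)^4\le Cx^{-2}$.

A point in $[x,x+1]$ forces $\operatorname{Im}\mathsf s\ge1/2$. Summing over unit intervals gives $\mathbb P(\mathsf x_1\ge x)\le C/x+o(1)$. The largest $k$ points therefore converge jointly. By (8.6), and after averaging over $Y^0$, Theorem 2.1(i) holds for the comparison model.

## 11. Universality and proof of Theorem 2.1

For $0\le\theta\le1$, let each innovation independently have the law of $x_e$ with probability $\theta$, and the law of $x_e'$ otherwise. All these models have the same mean and covariance.

They all satisfy (6.2) with high probability. To see this, truncate the innovation at $e$ at the level $N^{1/4}/\alpha_e$. With high probability no innovation changes, and the mean and covariance change by $O(N^{-k})$ for every $k$. Now apply (F1) to $\widehat Y$ and to the lower right $2\times2$ block of (2.2). The inverse of that block has $W^{-1}$ as a corner. The bounds known at $\theta=0$ thus pass to every $\theta$.

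We add $N^{-10}\Pi_2$ to $H$. On (6.2) this changes the roots by $O(N^{-10})$, and it has a negligible effect on the resolvents used below. It bounds $G$ by a polynomial in $N$ and $\|Y\|$, so the complements of high probability events can be discarded in expectations.

Since three moments match, Taylor's formula gives, for the smooth functions $\Phi$ used below,
$$|\partial_\theta\mathbb E\Phi|\le N^{C\varepsilon}\sum_e\mathbb E\sup_{|x_e|\le N^\varepsilon}|\partial_e^4\Phi|+O(N^{-k}) \tag{11.1}$$
for every $k$. The supremum is taken with the other innovations fixed.

### 11.1 Transfer of the isotropic bound

**Lemma 7.** *The estimate (9.7) holds uniformly in $\theta\in[0,1]$.*

*Proof.* Suppose that, at a given $z$, $G_{uv}\prec N^\varepsilon$ uniformly in $u,v,\theta$. Let $f=(G-M)_{uv}$ and $\Phi=|f|^{2r}$ with $r\ge2$.

Each term of $\partial_e^4\Phi$ has $l$ differentiated factors, where $1\le l\le4$. Bound one of them by Lemma 1, keeping the factor $\chi_e(u)\chi_e(v)$. Bound each other derivative, of order $k$ say, by $N^{-k/2+C\varepsilon}$. The undifferentiated factors are at most $|f|+N^{-1/4}$. By Lemma 1 and (6.3),
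$$N^{-2}\sum_e\chi_e(u)\chi_e(v)\prec\frac{N^\varepsilon}{N\eta}\le N^{-1/3+\varepsilon}.$$

For a small $\varepsilon$ that does not depend on $r$, (11.1) and Young's inequality give
$$|\partial_\theta\mathbb E|f|^{2r}|\le C_rN^{-1/4}\sum_{l=1}^4\mathbb E(|f|+N^{-1/4})^{2r-l}\le C_r'\big(\mathbb E|f|^{2r}+N^{-2r/16}\big).$$
Grönwall's inequality and the case $\theta=0$ prove (9.7) at $z$. In particular $G_{uv}\prec1$ there.

By (6.4), the hypothesis then holds with $\eta$ smaller by a factor $N^\varepsilon$. It holds trivially for $\eta\ge N^{-\varepsilon}$, so finitely many steps cover the domain. ∎

A final use of (6.4) gives
$$(G-M)_{uv}\prec N^{-1/16+2\varepsilon}\qquad\text{if }|z-\mu|\le2N^{-1/3},\quad\eta\ge N^{-2/3-2\varepsilon}. \tag{11.2}$$

### 11.2 Comparison of the eigenvalues

Let $\Theta(z)=\sum_k\arg(z-\lambda_k)$, with arguments in $(0,\pi)$. Up to a constant this is $\operatorname{Im}\log\det H(z)$. Since $M$ is real, (11.2) and Lemma 1 give, for $z$ as in (11.2) and $1\le k\le4$,
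$$\partial_e^k\Theta=-(k-1)!\,N^{-k/2}\operatorname{Im}\operatorname{tr}(G\widehat A_e)^k\prec\alpha_e^kN^{-k/2-1/16+C\varepsilon},$$
uniformly in $|x_e|\le N^\varepsilon$.

Let $F$ be a function of a fixed number of variables, possibly depending on $N$, whose derivatives up to order four are uniformly bounded. By (11.1),
$$\big|(\mathbb E_{\theta=1}-\mathbb E_{\theta=0})F(\Theta(z_1),\dots,\Theta(z_l))\big|\le N^{-1/16+C\varepsilon}. \tag{11.3}$$

Put $\eta_1=N^{-2/3-\varepsilon}$ and $\eta_2=N^{-2/3-2\varepsilon}$, and define
$$\widetilde{\mathcal N}(E)=\frac{2\Theta(E+i\eta_2)-\Theta(E+2i\eta_2)}\pi,\qquad\mathcal Q(E)=\Theta(E+i\eta_1)-\Theta(E+\eta_1+i\eta_1).$$
The first is the sum, over $x=(\lambda_k-E)/\eta_2$, of
$$\tfrac12+\tfrac1\pi\big(2\arctan x-\arctan(x/2)\big).$$
This function increases from $0$ to $1$ and differs from $\mathbf 1_{x>0}$ by $O(|x|^{-3})$. The second is comparable with $\sum_k\eta_1^2/((\lambda_k-E)^2+\eta_1^2)$. Hence, deterministically,
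$$\mathcal N(E+\eta_1)-CN^{-3\varepsilon}\mathcal Q(E)\le\widetilde{\mathcal N}(E)\le\mathcal N(E-\eta_1)+CN^{-3\varepsilon}\mathcal Q(E). \tag{11.4}$$
For the comparison model, Lemma 4 gives
$$\mathcal Q(E)\prec1+N\eta_1|E-\mu|^{1/2}. \tag{11.5}$$

*Proof of (i).* Let $E=\mu+O(N^{-2/3})$. By (11.5) and (11.3), the errors in (11.4) are $o_P(1)$ in both models. For finitely many such energies $E_i$, the event $\{\lambda_i\le E_i,\ i\le k\}$ is $\{\mathcal N(E_i)\le i-1,\ i\le k\}$.

Apply (11.3) to a product of smooth cutoffs of the $\widetilde{\mathcal N}(E_i\pm\eta_1)$, where the $i$th cutoff equals one below $i-2/3$ and vanishes above $i-1/3$. Up to $o(1)$, the probability of the event lies between the corresponding probabilities for the comparison model at the energies $E_i\pm2\eta_1$. Section 10 and the continuity of the limiting distribution function prove (i).

*Proof of (ii).* Choose $\varepsilon$ small compared with $c$. Put $E_\pm=\gamma_j\pm N^{-2/3-\varepsilon/2}$ and $b_N=N^{-\varepsilon/2}j^{1/3}$. The error $O(N\kappa^{5/2})$ in (9.3) is $O(j^{1/3}N^{-4c/3})=o(b_N)$.

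By (8.6), (9.3), (11.4) and (11.5), the comparison model satisfies, with probability tending to one,
$$\widetilde{\mathcal N}(E_+)\le j-c'b_N,\qquad\widetilde{\mathcal N}(E_-)\ge j+c'b_N,\qquad\mathcal Q(E_\pm)\le b_N.$$
By (11.3), the original model satisfies these inequalities with each bound relaxed by one. Since $b_N\to\infty$, (11.4) gives $E_--\eta_1\le\lambda_j\le E_++\eta_1$ with probability tending to one. This completes the proof of Theorem 2.1. ∎

## 12. Proofs of Proposition 2.2 and Theorem 3.1

### 12.1 Proof of Proposition 2.2

By (6.6), for $X\succeq0$ both $\mathcal A(X)$ and $\mathcal A^*(X)$ lie between $c\langle X\rangle I$ and $C\langle X\rangle I$. Regard (2.5) as a fixed point equation for $R$. Its derivative at a solution is the positive map
$$\mathcal T(X)=R\,\mathcal A^*(K\mathcal A(X)K)\,R.$$

*The solution at infinity.* At $z=\infty$ we have $K=0\oplus(-(I+A)^{-1})$, where $A$ is the lower $n_2\times n_2$ block of $\mathcal A(R)$. For $s>0$, the map $R\mapsto(sI-\mathcal A^*(K))^{-1}$ is increasing and bounded. Its iterates from zero converge to a fixed point. Taking a trace gives
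$$p\ge\operatorname{tr}A(I+A)^{-1}\ge n_2\frac{c\langle R\rangle}{1+c\langle R\rangle}.$$
Since $n_2\ge p+\tau N$, we get $\langle R\rangle\le C$, and the equation then gives $cI\preceq R\preceq CI$ for $s\le1$.

Letting $s\downarrow0$ yields a solution at infinity. It satisfies
$$\mathcal T(R)=R-R\mathcal A^*(K^2)R\preceq(1-c)R.$$
The implicit function theorem in $1/z$ extends it to all $z\ge C_1$, with $C_1$ depending only on $\tau$. There $R\succeq cI$, the matrix $K$ has $n_2$ negative and $n_1$ positive eigenvalues, and $\mathcal T$ has spectral radius less than one.

*Continuation.* Continue the solution to smaller $z$ as long as this spectral radius is less than one. The inertia stays constant, and
$$\partial_zR=-(\operatorname{id}-\mathcal T)^{-1}\big(R\mathcal A^*(K\Pi_1K)R\big)\preceq0.$$
Thus $R\succeq cI$ persists. Since $K^{-1}$ has a positive eigenvalue, $c\langle R\rangle<z$. This bounds $z$ from below, and gives $\|K^{-1}\|\le C$ when $z\le C_1$. Hence $\langle R^2\rangle$ and $\langle K^2\rangle$ are bounded below.

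On the other hand,
$$\mathcal T(R^2)\succeq c\langle R^2\rangle\langle K^2\rangle R^2.$$
The bound on the spectral radius therefore gives $\langle R^2\rangle+\langle K^2\rangle\le C_0$.

*The endpoint.* For fixed $N$ the solution is thus bounded, and it has a limit at the endpoint $\mu\in[c,C_1]$. There the spectral radius equals one, since otherwise the solution could be continued. The Perron–Frobenius theorem gives a nonzero $X\succeq0$ with $\mathcal T(X)=X$. Then
$$V=\mathcal A(X)\oplus\mathcal A^*(K\mathcal A(X)K)$$
solves the second equation of (2.3), and lies between $c\langle X\rangle I$ and $C\langle X\rangle I$.

*The criterion.* Because $K^{-1}\preceq I_\mu$, its negative eigenvalues are at most $-1$. Under the stated hypothesis, a positive eigenvalue of $R^{-1}$ or $K^{-1}$ below $\varepsilon$ would give more than $4C_0\varepsilon^2N$ eigenvalues of modulus at most $2\varepsilon$. This contradicts $\langle M^2\rangle\le C_0$. Hence $\|M\|\le\max(1,\varepsilon^{-1})$. ∎

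### 12.2 Proof of Theorem 3.1

We have $T_N=\widehat\sigma N^{2/3}(\lambda_1-\widehat\mu)$, where
$$\widehat\mu=\frac{4\lambda_J-\lambda_{8J}}3,\qquad\widehat\sigma=\frac3{\lambda_J-\lambda_{8J}}\Big(\frac{3\pi J}{2N}\Big)^{2/3}.$$
Theorem 2.1(ii) gives $\widehat\mu-\mu=o_P(N^{-2/3})$ and $\widehat\sigma/\sigma\to1$ in probability. This proves (i).

A signal of rank $r$ is a rank $r$ perturbation of $W^{-1/2}Y_1$. The perturbed $j$th root therefore lies between the null roots of indices $j\pm r$. For $j\in\{J,8J\}$ and bounded $r$, we have $\gamma_{j\pm r}-\gamma_j=o(N^{-2/3})$. The estimates for $\widehat\mu$ and $\widehat\sigma$ persist, which proves (ii).

For (iii) we use the usual determinant formula for a finite rank perturbation, as in [5]. With $G$ the null resolvent and $\lambda_k^S$ the perturbed roots,
$$\prod_k\frac{z-\lambda_k^S}{z-\lambda_k}=(1-\vartheta G_{ab})^2-\vartheta^2G_{aa}G_{bb}. \tag{12.1}$$
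Since $M_{ab}=0$, this equals $1-\varrho_N+o_P(1)$ at every $z$ covered by (11.2).

Suppose that $\limsup\varrho_N<1$. Then the perturbation changes $\Theta(z)$ by $o_P(1)$ modulo $2\pi$. By interlacing the change is at most $\pi$ in modulus, so it is $o_P(1)$. The argument of Section 11.2 therefore gives the same Tracy–Widom limit for $\lambda_1^S$. By (ii), the power tends to $\alpha$.

Suppose that $\liminf\varrho_N>1$, and put $x=\mu+N^{-1/3}$ and $z=x+iN^{-2/3}$. With probability tending to one, all null roots lie below $x-N^{-2/3}$. The spectral decomposition then gives
$$|G_{uv}(x)-G_{uv}(z)|\le2|\operatorname{Im}G_{uu}(z)\operatorname{Im}G_{vv}(z)|^{1/2}=o_P(1).$$
Thus (12.1) is negative at $x$, which forces $\lambda_1^S>\mu+N^{-1/3}$. By (ii), $T_N\to\infty$ in probability. ∎
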